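\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rl}{\sqrt{\lambda}}

\begin{document}

\title{Where Is the Nearest Car? Convoys in a Prudent Parking Lot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the nearest parked car is from the target when all drivers follow the prudent strategy of Krapivsky and Redner. Cars enter a one-dimensional lot at rate $\lambda$, take the best spot in the first gap that they meet, and leave at unit rate. We prove that in the steady state, as $\lambda\to\infty$, almost all vacancies lie in a desert of length $\sqrt{\lambda\ln\lambda}$ that adjoins the target. Short convoys of cars set out across this desert, and most die on the way. The distance to the nearest car, divided by $\sqrt{\lambda\ln\lambda}$, has a limit law that we express through the Dickman function. The spot next to the target is occupied with probability asymptotic to $e^{-\gamma}[\ln\ln\lambda/(2\ln\lambda)]^{3/2}$, so its limiting occupancy is zero, rather than the value $0.11$ extrapolated from simulations. We also find the limit law of the position of the farthest car.
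\end{abstract}

\section{Introduction}

Suppose that every driver who enters a crowded parking lot settles for the first gap that comes into view. Does anybody get the best spots? How far must one walk from the destination before meeting a parked car?

Krapivsky and Redner \cite{KR19} introduced a minimal model in which to pose such questions, and they compared three strategies. Their \emph{meek} driver parks behind the farthest car, a rule that maps onto a solvable model of microtubule growth \cite{AKRMC07}. Their \emph{optimistic} driver ends up in the best open spot. This rule defines the $M/M/\infty$ queue with ranked servers, which has a large literature (see, e.g., \cite{N84,CKS85,A86,K00,SK08}, and \cite{ESW} for cars of unequal sizes). For optimistic drivers, the distance to the farthest car exceeds the mean number of cars $\lambda$ by about $\sqrt{2\lambda\ln\ln\lambda}$ \cite{A86,K00}.

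The third, \emph{prudent}, driver parks in the first gap encountered. To our knowledge, this strategy has been studied only by simulations and heuristic arguments. These suggested that the number of vacancies grows as $\rl$, that the lot has no vacancy with probability of order $1/\lambda$, and that the occupancy of the best spot tends to about $0.11$ \cite{KR19}. A sequel on threshold rules, which include the prudent rule as a limiting case, lists the distributions of the span and of the number of vacancies as unsolved \cite{KR20}. The position of the nearest car does not seem to have been considered.

Here we determine all these quantities for the prudent lot, in the steady state and as $\lambda\to\infty$. The second of the three predictions is correct, while the first and third fail by logarithmic factors. The region near the target turns out to have a dynamics of its own, in which prudent drivers behave like meek ones. Our starting point, that the edge of a lot records the past maxima of the number of cars, comes from Aldous's treatment of the optimistic rule \cite{A86}.

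We state the results and describe the mechanism in the next section. Sections~\ref{sec:peaks} and \ref{sec:span} treat the peaks in the number of cars and the span. In Secs.~\ref{sec:launch} and \ref{sec:convoy} we follow the lot from one filling of the best spot to the next, and in Sec.~\ref{sec:steady} we deduce the steady state.

\section{The Prudent Lot}
\label{sec:model}

The spots are $1,2,\ldots$ and the target is at $0$. Cars arrive from the right in a Poisson stream of rate $\lambda$, and each parked car leaves independently at rate $1$. Let $N$ be the number of cars, $X$ the position of the nearest car, and $L$ that of the farthest car (the \emph{span}). The \emph{width} is $W=L-X+1$. All four are set to zero for an empty lot. The $V=L-N$ empty spots in $[1,L]$ are \emph{vacancies}, and a maximal interval of vacancies is a \emph{gap}. An arriving car parks at the left end of the rightmost gap, or at $L+1$ if there is no gap.

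The lot empties in finite mean time, so it has a unique steady state $\PP$. We write $\rho_1=\PP(X=1)$ for the occupancy of the best spot, $\gamma$ for Euler's constant, and
\begin{equation*}
D=\sqrt{\lambda\ln\lambda}\,,\qquad E_1(w)=\int_w^\infty e^{-t}\,\frac{dt}{t}\,.
\end{equation*}

\begin{theorem}
\label{thm:near}
In the steady state, as $\lambda\to\infty$,
\begin{equation}
\label{rho}
\rho_1\sim e^{-\gamma}\left(\frac{\ln\ln\lambda}{2\ln\lambda}\right)^{3/2},
\end{equation}
and for $0<x\le1$,
\begin{equation}
\label{law}
\PP(X\le xD)\to\Phi(x)=e^{-\gamma}\int_0^\infty e^{-E_1(w)}\,\frac{1-e^{-wx}}{w^2}\,dw\,,
\end{equation}
where $\Phi(1)=1$. With probability tending to one, all but $O[\rl\,(\ln\ln\lambda)^4]$ vacancies lie in two gaps. One is $[1,X)$, and the other runs from $X+o(D)$ to $D+o(D)$.
\end{theorem}

\begin{theorem}
\label{thm:span}
In the steady state, as $\lambda\to\infty$, we have $\EE V\sim D$ and $\PP(V=0)\sim1/\lambda$. Moreover, for every real $z$,
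\begin{equation}
\label{gumbel}
\PP\Big[L\le\lambda+D+\frac{\lambda}{D}\big(z-\tfrac12\ln2\pi\big)\Big]\to\exp(-e^{-z})\,.
\end{equation}
\end{theorem}

The Dickman function $\varrho$ is the continuous solution of $t\varrho'(t)=-\varrho(t-1)$ that equals $1$ on $[0,1]$. Its Laplace transform is $e^{-E_1(w)}/w$ \cite[Chap.~III.5]{T15}. Thus the limiting density of $X/D$ is
\begin{equation*}
\Phi'(x)=e^{-\gamma}\int_0^\infty\frac{\varrho(t)}{t+x}\,dt\,,\qquad 0<x<1\,.
\end{equation*}

\subsection{The mechanism}

The following informal picture guides the proofs. The span remembers a very high past peak of $N$ and hardly moves. The cars pack against it in a main \emph{body}, which leaves a desert next to the target. When the body is full, new cars overflow into the desert, where each parks just behind the rightmost car already there. These cars form a meek \emph{convoy} that drifts away from the target.

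A group of about $\rl$ cars takes a time $\frac12\ln\lambda$ to leave. A drought of overflows that lasts this long kills the convoy. It also erodes the body, so that the next convoy is better fed. After about $\frac12\ln\ln\lambda$ attempts a convoy gets across and enlarges the body, and the cycle starts again.

\subsection{Conventions}

We use the scales
\begin{equation*}
h=\tfrac12\ln\lambda,\quad \ell=\ln h,\quad h^\pm=h\pm\ell^2,\quad
\delta=\lceil\rl\,e^{-\ell^2/2}\rceil,\quad\delta'=h^3\delta,\quad\eps=h^{-1/10}.
\end{equation*}
Throughout, $\lambda$ is large, and $c,C$ are positive constants that may change from line to line. A quantity is \emph{negligible} if it is $O(h^{-A})$ for every $A$, and \emph{rare} if it is $O(\ell^{-A})$ for every $A$. We apply the same words to events with such probabilities. Note that $\delta'/\rl$ is negligible.

We call the arrival of a car at spot $1$ a \emph{launch}. The parking rule has two elementary consequences.
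\begin{enumerate}
\item[(R1)] A car parks either at spot $1$ or immediately to the right of another car. An arrival is a launch exactly when the lot is empty or the cars form one contiguous cluster that avoids spot $1$. Between launches, $W$ cannot increase unless $L$ does, and $L$ increases only when $V=0$.
\item[(R2)] If a car stands at $z\le L-N$, an arrival parks to the right of $z$. Indeed, one of the $N+1$ spots $L-N,\ldots,L$ is vacant.
\end{enumerate}

\section{Peaks in the Number of Cars}
\label{sec:peaks}

The number of cars increases at rate $\lambda$ and decreases at rate $N$. Its stationary law is $\pi_m=e^{-\lambda}\lambda^m/m!$. Define
\begin{equation*}
\Delta(m)=\frac{\pi_0+\cdots+\pi_m}{\lambda\pi_m}\,,\qquad
\varphi(m+1)-\varphi(m)=\Delta(m)\,,\qquad\varphi(\lfloor\lambda\rfloor)=0\,.
\end{equation*}
The function $\Delta$ is increasing and satisfies
\begin{equation}
\label{poisson}
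\lambda\Delta(m)-m\Delta(m-1)=1\,,
\end{equation}
so $\varphi(N(t))$ has unit drift.

Write $m=\lambda+u\rl$. For $m<\lambda$ we have $\Delta(m)\le\min\{C/\rl,1/(\lambda-m)\}$, and hence $|\varphi(m)|\le C\min(|u|,h)$. For $0\le u\le\lambda^{1/10}$, Stirling's formula gives $\pi_m\varphi(m)\le C/\rl$. If in addition $u\to\infty$, it gives
\begin{equation}
\label{phi}
\varphi(m)\sim\frac{1}{(m-\lambda)\pi_m}\sim\frac{\sqrt{2\pi}}{u}\,e^{u^2/2}\,,\qquad
\Delta(m)\sim\frac{u}{\rl}\,\varphi(m)\,.
\end{equation}

Let $1\le u\le\lambda^{1/10}$, and let $P$ be the probability that the stationary process is at least $m$ at some time in $[0,t]$. The above bounds give $\EE|\varphi(N\wedge m)|\le Cu$. We apply optional stopping to $\varphi(N(s)\wedge m)-s$, at time $t$ or when $N\ge m$ first holds, and obtain
\begin{equation}
\label{hit}
t(1-P)-Cu\le\varphi(m)P\le t+Cu\,.
\end{equation}
In particular, it is negligible that $N$ exceeds $\lambda+\ell\rl$ during a time $O(h^2)$.

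\subsection{Independent blocks}
\label{sec:blocks}

We use the blocking method of extreme value theory \cite{LLR83}. Given $N(0)$, the variable $N(t)$ is the sum of a binomial with parameters $N(0),e^{-t}$ and an independent Poisson variable of mean $\lambda(1-e^{-t})$. In total variation, this binomial is within $e^{-t}$ of the Poisson law with the same mean \cite{BHJ92}. By Pinsker's inequality, Poisson laws with means $\mu$ and $\lambda$ are within $|\mu-\lambda|/\rl$. Thus if $|N(0)-\lambda|\le\ell\rl$, the law of $N(t)$ is negligibly far from $\pi$ for $t\ge\ell^2$.

Start from such a state and cut time into at most $h^3$ blocks, each of length at least $2\ell^2$. Call the first $\ell^2$ time units of a block its \emph{buffer}. Coupling successively at the ends of the buffers, we find that outside a negligible event the remaining pieces of the path equal independent stationary pieces, which are also independent of the initial state.

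Except in Sec.~\ref{sec:span}, the block length will be $b=h/n$, with $n=\lfloor h^{1/5}\rfloor$. We measure the height of a peak by
\begin{equation*}
Y(m)=h/\varphi(m)\quad(m>\lambda),\qquad Y(m)=\infty\quad(m\le\lambda)\,.
\end{equation*}
We say that $N$ \emph{reaches level} $z$ when $Y(N)\le z$, so high peaks have small levels. For $1\le u\le2\ell$, the logarithms of $\varphi$ and $\Delta$ have increments $O(\ell/\rl)$. Therefore \emph{a change of $m$ by $O(\delta')$ changes $Y(m)$ and $\Delta(m)$ by a negligible relative amount}. We use this fact without further mention.

By \eqref{hit}, a stationary piece of length $b-\ell^2$ reaches level $z$ with probability $(z/n)[1+O(\ell^4/n)]$, up to a negligible term, uniformly for $0\le z\le2\ell^4$. This probability can be written as
\begin{equation}
\label{block}
1-\exp\big[-(z+o(\eps))/n\big]\,.
\end{equation}
Every interval of length $h/2$ contains one of the successive runs of $\lfloor n/4\rfloor$ blocks. Hence, for $1\le z\le\ell^4$ and $h\le t\le Ch^2$, and up to a negligible term,
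\begin{equation}
\label{miss}
\text{Prob}\big(\text{$N$ misses level $z$ on some interval of length $\tfrac h2$ in $[0,t]$}\big)\le C\,\frac th\,e^{-z/5}.
\end{equation}

\subsection{Surges}

We also need two short-time estimates. Let $k=\lfloor\rl/\ell\rfloor$.
\begin{enumerate}
\item[(S1)] If $N(0)\le\lambda+\ell\rl$, then $N(\ell^{-2})\ge N(0)+3k$ with probability at least $c$.
\item[(S2)] If $\lambda\le N(0)\le\lambda+\ell\rl$, then $N$ reaches $N(0)+\delta$ before time $1/h$ with probability $1-O(1/h)$.
\end{enumerate}
In (S1) the increment is a Poisson variable minus an independent binomial. Its mean is at least $-k-1$ and its variance is of order $k^2$, so the central limit theorem applies. For (S2), consider the exit of $N-N(0)$ from $(-h\delta,\delta)$. The bias per step is $O(\ell/\rl)$, which is negligible compared with $1/(h\delta)$. By the gambler's ruin formulas, the exit is at the bottom with probability $O(1/h)$, and the mean exit time $O(h^2\delta^2/\lambda)$ is negligible.

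\section{The Span}
\label{sec:span}

We now prove Theorem~\ref{thm:span}. Balancing the probability flux between $\{L\le m\}$ and $\{L>m\}$ gives
\begin{equation*}
\PP(L=m+1)\le\lambda\,\PP(L=N=m)\le\lambda\pi_m\,.
\end{equation*}
Thus $L$ has finite moments, the event $L>\lambda+2D$ is negligible, and $\EE V^3=O(D^3)$.

Next we show that the span retreats at unit speed. Let $H_j$ be the number of vacancies to the right of the $(j+1)$st car from the right, with $H_j=V$ if $N\le j$. An arrival lowers $H_j$ if it is positive, and otherwise leaves it at zero. A departure changes $H_j$ only if it involves one of the $j+1$ rightmost cars, and the new value is then at most $H_{j+1}+1$. Stationarity of $\EE H_j^{r+1}$ therefore implies
\begin{equation*}
\lambda\,\EE H_j^r\le(j+1)\,\EE(H_{j+1}+1)^{r+1}\,,\qquad r\ge1\,.
\end{equation*}
Since $H_3\le V$, the case $j=r=2$ gives $\EE H_2^2=O(D^3/\lambda)$. The case $j=r=1$ then gives
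\begin{equation}
\label{H1}
\EE H_1=O(h^{3/2}/\rl)\,.
\end{equation}
When the farthest car leaves, $L$ drops by $1+H_1$. Stationarity of $\EE L$ now yields $\lambda\PP(V=0)=\PP(N>0)+\EE H_1\to1$.

Let $\Gamma(s)$ be the sum of the downward jumps of $L$ during $(-s,0]$, and put $S=h\rl$. We have $L\ge N$, with equality after each upward jump of $L$. Hence
\begin{equation*}
L(0)=\max\Big\{L(-S)-\Gamma(S),\ \sup_{0\le s\le S}\,[N(-s)-\Gamma(s)]\Big\}.
\end{equation*}
Downward jumps occur at rate $1$ unless the lot is empty. By \eqref{H1}, their total excess over unit size has mean $O(h^{5/2})$. The inequalities of Doob and Markov then give $\sup_{s\le S}|\Gamma(s)-s|\le\lambda^{1/3}$ outside a negligible event. Since $S/D\sim\sqrt{h/2}$, it is also negligible that the first term in the maximum exceeds $N(0)$. Thus, outside a negligible event,
\begin{equation}
\label{Lstar}
|L(0)-L^*|\le\lambda^{1/3},\qquad L^*=\sup_{0\le s\le S}\,[N(-s)-s]\,.
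\end{equation}

We apply \eqref{hit} with $m\approx\lambda+D+\rl$ and $t=S$, and again with $m\approx\lambda+D-\rl$ and $t=\rl$. The first height is reached, or the second is missed, with probability $O(h^{3/2}e^{-\sqrt{2h}})$. Therefore
\begin{equation}
\label{Lconc}
|L-\lambda-D|\le3\rl\quad\text{outside a negligible event.}
\end{equation}
Together with $\EE V^3=O(D^3)$, this gives $\EE V\sim D$.

Finally, let $m$ be the integer part of the threshold in \eqref{gumbel}, so that $\lambda\pi_m\to e^{-z}$. Cut $[-S,0]$ into $\lceil h^2\rceil$ equal blocks. By \eqref{hit}, the probability that $N\ge m$ somewhere in a buffer tends to zero. Across one block, the barrier $m+s$ changes by at most $\rl/h$. A shift of $m$ by $O(\rl/h)$ changes $\lambda\pi_m$ only by a factor $1+o(1)$, so we may replace the barrier by its largest or smallest value on each block. Each block reaches its barrier with probability $O(h^{-1/2})$. Independence of the blocks, \eqref{hit} and \eqref{phi} give
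\begin{equation*}
-\ln\PP(L^*<m)=\sum_{j\ge m}(j-\lambda)\pi_j+o(1)=\lambda\pi_{m-1}+o(1)\to e^{-z}\,.
\end{equation*}
With \eqref{Lstar}, this proves \eqref{gumbel} and completes the proof of Theorem~\ref{thm:span}.

\section{Launches}
\label{sec:launch}

\subsection{Typical histories}

On any fixed time window of length $O(h^2)$, the stationary lot has the following properties outside a negligible event.
\begin{enumerate}
\item[(T1)] We have $N\le\lambda+\ell\rl$ and $|L-\lambda-D|\le4\rl$. The span never increases, and it decreases by at most $\delta$ in total.
\item[(T2)] Of any $\delta$ cars that are consecutive in spatial order at a time $s$, one is still parked at time $s+h^-$.
\item[(T3)] Of all the cars that use the spots in $[1,2D]$, at most $\delta$ stay longer than $\ell^2$ within the window, and none stays longer than $h^+$.
\item[(T4)] $N$ reaches level $\ell^2/2$ in every interval of length $h/2$.
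\item[(T5)] After any time $s$, the next launch occurs within a time $Ch\big[\ell^2+\ell\,(W(s)-\lambda)^+/\rl\,\big]$.
\end{enumerate}

For (T1), use \eqref{hit}, use \eqref{Lconc} at the start of the window, and note that the total decrease of $L$ has mean $O(h^2)$. The span cannot increase because $N<L$ throughout.

For (T2), all the cars of a given group leave within a time $h^-+1$ with probability at most $\exp(-\delta e^{-h^--1})\le\exp(-e^{\ell^2/2-1})$. This is smaller than any power of $1/\lambda$. We sum over the groups that are present at jump times and at integer times, whose mean number is $O(\lambda^2h^2)$.

For (T3), each spot is filled at a mean rate equal to its occupancy, which is at most $1$. The mean number of cars concerned is thus $O(Dh^2)$, and Markov's inequality applies. Property (T4) follows from \eqref{miss}.

\subsection{Waiting for a launch}

To prove (T5), we show that the nearest car retreats steadily from any configuration. Let $\zeta$ be the first time that a launch occurs, or $L$ increases, or $N$ exceeds $\lambda+\ell\rl$. We claim that \emph{from any state, with probability at least $c$, within a time $5h$ either $\zeta$ occurs or $X$ increases by at least $k$.}

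Call the lot \emph{tight} if $W-N\le2k$. Before $\zeta$ the width cannot increase, and $N\le W$ always. From a tight state, the surge (S1) therefore forces $\zeta$. Let $X_0$ be the initial value of $X$, and set
\begin{equation*}
I=[X_0,X_0+k),\qquad I'=[X_0+k,X_0+2k)\,.
\end{equation*}
Let $\omega$ be the first time that $\zeta$ occurs, or the lot is tight, or $I$ is empty. It suffices to show that $\omega\le4h+1$ with probability at least $c$. Before $\omega$, the rightmost vacancy lies beyond $I'$, so no car parks in $I$ while $I'$ contains a car.

The cars initially in $I$ all leave by time $2h$ with probability $1-o(1)$. It remains to treat the case in which a car parks in $I$ before time $\omega\wedge2h$. At the first such moment, let $B$ be the rightmost vacancy. All spots from the new car to $B$ are empty, including those of $I'$, and $(B,L]$ is full.

With probability at least $c-o(1)$, during the next $\ell^{-2}$ time units $N$ gains $3k$ and at most $k/2$ cars leave $I'$. Suppose that $\omega$ has still not occurred. The region $(B,\infty)$ has gained no cars, so $[X_0,B]$ holds at least $3k$ cars, and one of them lies beyond $I'$. By (R1), every spot of $I'$ has been filled in the meantime. Thus $I'$ now holds at least $k/2$ cars, while $I$ holds at most $k$. With probability at least $\frac13-o(1)$, all these cars leave within a time $2h$ and the last to leave is in $I'$. Then $\omega$ occurs by that time, since $I$ cannot be refilled before it empties. This proves the claim.

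Now run $j=\lceil C[\ell^2+\ell(W(s)-\lambda)^+/\rl\,]\rceil$ rounds of length $\lceil5h\rceil$ from an integer time $s$. Except with probability $e^{-cj}$, either $\zeta$ occurs or $W$ falls by $cjk$. For large $C$, the second alternative forces $N<\lambda-\ell\rl$ at an integer time, which is negligible over a window of length $O(h^2)$. By (T1), applied to a longer window, $\zeta$ is a launch. This proves (T5) for integer $s$, and (R1) extends it to all $s$.

\subsection{The lot seen from a launch}

Spot $1$ is emptied at mean rate $\rho_1$, so launches also occur at rate $\rho_1$. Let $\PP^0$ be the Palm law of the process seen from a launch at time $0$. Let $\tau$ be the time of the next launch. For $0<x<1$, let $\Theta_x$ be the time in $[0,\tau)$ during which $X\le xD$, and put $\Theta_1=\tau$. The law $\PP^0$ is invariant under the shift to the next launch, and the inversion formula \cite{BB03} gives
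\begin{equation}
\label{palm}
1=\rho_1\,\EE^0\Theta_1\,,\qquad\PP(X\le xD)=\rho_1\,\EE^0\Theta_x\quad(0<x<1)\,.
\end{equation}

By (T1) and (T5), it is negligible that a fixed time lies between two launches that are more than $T_*=C\ell h^{3/2}$ apart. In particular, $\rho_1\ge c/T_*$. The number of launches in $[0,1]$ is at most one more than the number of departures from spot $1$, so its second moment is bounded. By the Cauchy--Schwarz inequality, (T1)--(T5) therefore hold on $[-h^2,h^2]$ outside a negligible event under $\PP^0$ as well.

Just before the launch at $0$, the cars form a single cluster. Let $M$ be its size, and let $M'$ be the corresponding size just before $\tau$. We describe the two launches by their levels
\begin{equation*}
y=Y(M),\qquad y'=Y(M')\,,
\end{equation*}
which have the same law under $\PP^0$. Applying (T2) to the $\delta$ leftmost and the $\delta$ rightmost cars gives
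\begin{equation}
\label{memory}
M'\ge N(s)-2\delta\qquad\text{for }\tau-h^-\le s<\tau\,,
\end{equation}
and likewise for $M$. By (T1) and (T4), we may therefore assume from now on that $y\le\ell^2$ and $\lambda<M<\lambda+\ell\rl$.

\section{Fate of a Convoy}
\label{sec:convoy}

In this section we work under $\PP^0$ and discard finitely many rare events.

\subsection{Wet and dry blocks}

Let block $i$ be $[(i-1)b,ib)$, and consider the blocks up to time $T_1=h^{8/5}\gg T_*$. Let $Y_i$ be the minimum of $Y(N)$ on block $i$, omitting only the buffer of the first block. By \eqref{hit}, the probability that one of the other buffers reaches level $\ell^4$ is $O[(T_1/b)\ell^6/h]$, which is rare. Section~\ref{sec:blocks} and a quantile coupling based on \eqref{block} then provide independent exponential variables $\eta_1,\eta_2,\ldots$ of mean $n$. They are independent of the state at time $0$, and they satisfy
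\begin{equation}
\label{eta}
|Y_i\wedge\ell^4-\eta_i\wedge\ell^4|\le\eps\qquad\text{for }ib\le T_1\,.
\end{equation}

Call the index $i$ \emph{wet} if $\eta_i\le y-2\eps$, and \emph{dry} otherwise. In a wet block, $N$ reaches $M+2\delta$. We also declare the index $0$ to be wet. Let $\kappa\ge0$ be the first wet index that is followed by $n-2$ dry ones. This is the first drought, and we mark it by the times
\begin{equation*}
t_0=\kappa b+\ell^2,\qquad t_1=(\kappa+n-2)b,\qquad t_2=(\kappa+n+1)b\,.
\end{equation*}
Given $y$ and $\kappa$, the variables $\eta_i-(y-2\eps)^+$ for $\kappa<i\le\kappa+n-2$, together with all later $\eta_i$, are independent exponentials of mean $n$. Hence
\begin{equation*}
Z=\min_{\kappa<i\le\kappa+n-2}\eta_i-(y-2\eps)^+
\end{equation*}
is exponential with mean $n/(n-2)$ and is independent of $(y,t_0)$.

The spacings between wet indices are geometric with parameter $q=1-e^{-(y-2\eps)^+/n}$. The index $\kappa$ is the sum of the spacings before the first one that exceeds $n-2$, and a spacing does so with probability $(1-q)^{n-2}\sim e^{-y}$. Wald's identity gives the first of the relations
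\begin{equation}
\label{t0}
\EE^0(t_0\,|\,y)\le\frac{Che^y}{1+y}\,,\qquad\frac{y\,t_0}{h\,e^y}\Rightarrow\mathcal E\quad\text{as }y\to\infty,\ y\le\ell^2,
\end{equation}
where $\mathcal E$ is a unit exponential variable. The second is R\'enyi's limit for geometric sums. The number of terms divided by $e^y$ tends in law to $\mathcal E$, and the terms have mean $\sim n/y$ and second moment $O(n^2/y^2)$.

\subsection{Steady advance}
\label{sec:advance}

Put $x_*=\lfloor D-2\ell\rl\rfloor$, and let $\sigma$ be the first time that a car parks at $x_*$. By (T1), the initial cluster lies beyond $x_*+\ell\rl/2$. Until time $\tau$, and as long as no car has parked at $x_*+\delta+1$, (R1) splits the cars into two separate groups. The \emph{convoy} lies in $[1,x_*+\delta]$, and the \emph{body} lies within the spots of the initial cluster.

Let $Q(t)$ be the number of cars in the body and $M(t)$ its width, which cannot increase. If $Q(t)<M(t)$, an arrival joins the body. Otherwise it \emph{overflows} and parks just behind the rightmost car of the convoy, whose position we call the front $F(t)$. If the convoy is empty, this arrival is the next launch. Let $U(t)$ count the overflows in $[0,t]$, including the launch at $0$.

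The parking times of successive overflow cars are independent unit exponentials. As in (T2), we may assume that of any $\delta$ successive overflow cars, one stays longer than $h^-$. We may also assume that the car at the front leaves at most $2h^2$ times before time $h^2$. By (S2), we may assume that $\delta$ further overflows follow the launch within a time $1/h$, while the launched car is still parked.

Consider times $t\le t_1\wedge\sigma\wedge\tau$. Whenever $N\ge M+2\delta$, the convoy has at least $2\delta$ cars. By (T3), at least $\delta$ of them overflowed during the preceding $\ell^2$ time units. By the definition of $\kappa$, the interval $[t-h^-,t]$ contains either time $0$, or a wet block together with the preceding $\ell^2$ time units. In both cases, \emph{one of the last $\delta$ overflow cars is still parked at time $t$} (just before $t$, if $t=\tau$). Thus the convoy never empties, and
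\begin{equation*}
t_1\wedge\sigma<\tau\le T_*\,.
\end{equation*}

For $t\le t_1\wedge\sigma$ we obtain three bounds:
\begin{equation}
\label{three}
M(t)\ge M-\delta',\qquad 0\le U(t)-F(t)\le\delta',\qquad F(t)-X(t)\le U(t)-U(t-h^+)\,.
\end{equation}
For the first, note that the body is contiguous at each overflow. By (T2), its left end moves by at most $\delta$ during the next $h^-$ time units. At most $2t/h^-+2$ such intervals cover $[0,t]$, and (T1) controls the right end. For the second, each overflow advances the front by one. Each departure at the front sets it back by at most $\delta$, because one of the last $\delta$ overflow cars remains. The third bound holds because, by (T3), the nearest car was itself at the front at most $h^+$ time units ago.

It remains to count the overflows. Put $v=1/\Delta(M)$, and let $\widetilde U(t)$ be the sum of $v\Delta(M(s))$ over the overflow times $s\in(0,t]$. Stop at $\sigma\wedge\tau$, or earlier if $M(t)$ falls below $M-\delta'$. Each term of the sum then lies in $[1-1/h,1]$. By \eqref{poisson}, the stopped process
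\begin{equation*}
\mathcal M(t)=v\big[\varphi(Q(t))-\varphi(M)\big]+\widetilde U(t)-vt
\end{equation*}
is a martingale. We have $v\varphi(M)\le C\rl$ and $vh=yv\varphi(M)$. Hence $vh$ and $v|\varphi(Q)|$ are both at most $R=C\ell^2\rl$.

From any stopping time, the mean increase of $\widetilde U$ over a time $h$ is therefore at most $3R$. By repeated use of Markov's inequality, as in Khas'minskii's lemma, this increase exceeds $7Rj$ with probability at most $2^{-j}$. Taking $j=\lceil\ell^2\rceil$ shows that every interval of length $h$ contains $O(\ell^4\rl)$ overflows. The same tail bound and the orthogonality of martingale increments give $\EE^0\mathcal M(T_1)^2\le CR^2T_1/h$. By Doob's inequality, $\sup_{t\le T_1}|\mathcal M(t)|\le\eps D$ except with probability $O(\ell^4h^{-1/5})$. Combining these facts with \eqref{three}, we find that the convoy is short and moves at speed $v$:
\begin{equation}
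\label{speed}
X(t)=vt+O(\eps D),\qquad F(t)-X(t)=O(\ell^4\rl)\qquad\text{for }t\le t_1\wedge\sigma\,.
\end{equation}

We say that the convoy \emph{crosses} on the event $\mathcal C=\{\sigma\le t_0\}$. By \eqref{speed},
\begin{equation}
\label{cross}
\mathcal C\text{ holds if }vt_0>(1+C\eps)D,\qquad\mathcal C\text{ fails if }vt_0<(1-C\eps)D\,.
\end{equation}

\subsection{A convoy that crosses}

Suppose that $\mathcal C$ holds. By \eqref{speed} and (T1), $W(\sigma)\le\lambda+C\ell^4\rl$. Property (T5) then gives $\tau\le\sigma+Ch\ell^5$.

Apply (S2) at the stopping time $\sigma$. We may assume that $\delta$ more cars overflow while the car at $x_*$ is still parked. They park in $[1,x_*+\delta]$, and one of them stays longer than $h^-$. While it stays, (T1) gives $W>N$, so no launch occurs. Hence $\tau\ge\sigma+h^-$.

By \eqref{miss}, applied from time $\sigma$, it is rare that $N$ misses level $\sqrt\ell$ on an interval of length $h/2$ in $[\sigma,\sigma+Ch\ell^5]$. Using \eqref{memory}, we conclude that
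\begin{equation}
\label{reset}
y'\le2\sqrt\ell\,,\qquad\tau=\sigma+O(h\ell^5)\qquad\text{on }\mathcal C\,.
\end{equation}

\subsection{A convoy that dies}

Suppose now that $\sigma>t_0$. Discarding rare events, we may assume that $Z\ge5\eps$, that $\eta_i>\ell^4$ for the three blocks in $[t_1,t_2]$, and that $\eta_i\le\ell^3$ for some $i$ between $\kappa+n/3$ and $\kappa+2n/3$. Let $m_1$ and $m_2$ be the maxima of $N$ on $[t_0,t_2]$ and on $[t_1,t_2]$. By \eqref{eta},
\begin{equation}
\label{m1}
y+Z-3\eps\le Y(m_1)\le\ell^3+\eps\,,\qquad\text{and so}\qquad m_1\le M-2\delta'\,.
\end{equation}
Moreover, $N(s_1)\ge m_2+3\delta$ at some time $s_1\in[t_0+h/4,\,t_0+3h/4]$.

Put $x_1=L(0)-m_1-2\delta$, so that $x_*<x_1<2D$. We claim that \emph{no car parks in $[1,x_1]$ during $[t_0,t_2]$}. This needs proof, because the eroding body develops long gaps and drivers go to their left ends. We exhibit two cars that guard the interval in turn, by means of (R2).

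The wet index $\kappa$ supplies an overflow at a time $s_0\in[(\kappa-1)b-\ell^2,t_0]$. The body is then contiguous, and by \eqref{three} and \eqref{m1} it covers $(x_1,x_1+\delta]$. By (T2), one of these $\delta$ cars stays until $s_0+h^-\ge t_1$. Its position is at most $L(0)-m_1-\delta\le L(t)-N(t)$ for $t\in[t_0,t_1]$. This proves the claim up to time $t_1$.

At time $s_1$, the interval $[1,x_1]$ therefore holds at most $\delta$ cars, by (T3). At most $m_2+\delta$ cars lie beyond $L(0)-m_2-\delta$. Thus at least $\delta$ cars lie in $(x_1,L(0)-m_2-\delta]$, and one of them stays until $s_1+h^-\ge t_2$. Its position is at most $L(t)-N(t)$ for $t\in[t_1,t_2]$, which completes the proof of the claim.

It follows that $\tau>t_2$. Since $t_2-t_0>h^+$, property (T3) shows that $[1,x_1]$ is empty at time $t_2$. The convoy has died, and $M'\le W(t_2)\le m_1+2\delta$. By (T5) and \eqref{m1},
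\begin{equation}
\label{up}
y'\ge y+Z-4\eps>y\,,\qquad\tau=t_0+O(h\ell^2)\qquad\text{off }\mathcal C\,.
\end{equation}

We need two upper bounds on $y'$. By \eqref{memory} and \eqref{eta}, $y'\le\eta_i+2\eps$ whenever block $i$ lies in $[\tau-h^-,\tau)$ and $\eta_i\le\ell^3$. This interval contains one of the first $O(\ell^2)$ runs of $\lfloor n/4\rfloor$ blocks after $\kappa$. It is rare that any of these runs has no $\eta_i$ below $y+\frac12\ell^{1/4}$. Hence
\begin{equation}
\label{crude}
y'\le y+\ell^{1/4}\qquad\text{off }\mathcal C\,.
\end{equation}

For the sharp bound, let $\kappa+J$ be the index at which the minimum defining $Z$ is attained. Let $\kappa+n+1+G$ be the first wet index after $\kappa+n+1$. Given $y$, the variable $J$ is uniform on $\{1,\ldots,n-2\}$, and $G$ is an independent geometric variable with parameter $q$. The event $\mathcal A=\{J<G+3\}$ thus satisfies
\begin{equation}
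\label{A}
\PP^0(\mathcal A\,|\,y)\le C/(1+y)\,.
\end{equation}
Suppose that $\mathcal A$ fails. In the wet block just defined, $N$ exceeds $M\ge W(t_2)$, which forces $\tau\le t_2+Gb$. Block $\kappa+J$ then lies in $[\tau-h^-,\tau)$, and so
\begin{equation}
\label{sharp}
|y'-y-Z|\le4\eps\qquad\text{off }\mathcal C\cup\mathcal A\,.
\end{equation}

Finally, \eqref{speed}, \eqref{reset} and \eqref{up} show that whatever the fate of the convoy,
\begin{equation}
\label{Theta}
\Theta_x=[1+O(\eps)]\min(t_0,\,xD/v)+O(h\ell^5)\qquad\text{for fixed }0<x\le1\,.
\end{equation}

\section{The Steady State}
\label{sec:steady}

We now combine these rules with the fact that $y$ and $y'$ have the same law. For $1\le y\le\ell^2$, Eq.~\eqref{phi} gives $M-\lambda\sim\sqrt{2\ell\lambda}$ and
\begin{equation}
\label{K}
\frac Dv\sim\frac{Kh}{y}\,,\qquad K=2\sqrt{h\ell}\,.
\end{equation}
Since $v$ increases with $y$, we also have $v/D\le C(1+y)/(Kh)$ for all $y\le\ell^2$. Put
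\begin{equation*}
y_*=\ln K\sim\ell/2,\qquad\xi=y-y_*,\qquad\xi'=y'-y_*,\qquad\chi(\xi)=\exp(-e^{-\xi})\,.
\end{equation*}
By \eqref{t0} and \eqref{K}, the conditional probability of $vt_0>(1\pm C\eps)D$ is at most $Ce^\xi$. It equals $\chi(\xi)+o(1)$, uniformly for $\xi$ bounded below. By \eqref{cross}, we may use these estimates for the event $\mathcal C$, at the cost of a rare error after averaging over $y$.

\subsection{How many convoys cross}

Let $p=\PP^0(\mathcal C)$. On the event $\{j\le y\le j+1,\ Z>2\}$, either the convoy crosses or $y\le j+1<y'$. By stationarity, the latter event is as likely as $y'\le j+1<y$, which by \eqref{up} requires a crossing. Since $Z$ is independent of $y$,
\begin{equation}
\label{flat}
\PP^0(j\le y\le j+1)\le Cp\qquad\text{for all real }j,
\end{equation}
up to a rare term. Summing over the integers $0\le j\le\ell^2$ gives $p\ge c/\ell^2$. Rare terms are therefore small compared with $p$, and we omit them from now on. A convoy with $\xi\ge0$ crosses with probability at least $c$, so we also have $\PP^0(\xi\ge0)\le Cp$.

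Now use the identity $\EE^0(y'\wedge y_*-y\wedge y_*)=0$. By \eqref{flat}, $\PP^0(\mathcal C,\,\xi<-\sqrt\ell)=o(p)$. By \eqref{reset}, the event $\mathcal C$ therefore contributes $-[1+o(1)]\,py_*$. Off $\mathcal C$, the increment lies in $[0,\ell^{1/4}]$. It equals $Z+O(\eps)$ outside the event $\mathcal C\cup\mathcal A\cup\{\xi>-\ell^{1/4}\}$, whose probability is $O(p\ell^{1/4})$ by \eqref{A} and \eqref{flat}. The complement of $\mathcal C$ thus contributes $1+o(1)+O(p\sqrt\ell)$. We conclude that
\begin{equation}
\label{p}
p\sim1/y_*\sim2/\ln\ln\lambda\,.
\end{equation}

\subsection{Distribution of the level}

Let $\mu_\lambda$ be the law of $\xi$ divided by $p$. By \eqref{flat}, these measures give bounded mass to every unit interval. No mass escapes to $+\infty$. To see this, note first that \eqref{A} gives
\begin{equation}
\label{A2}
\PP^0(\mathcal A,\ \xi\ge-2\ell^{1/4})=O(p\,\ell^{-3/4})\,.
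\end{equation}
Next, for fixed $j\ge1$, Eqs.~\eqref{reset}, \eqref{crude}, \eqref{sharp} and \eqref{A2} give
\begin{align*}
\PP^0(\xi'>2j)&\le\PP^0(\xi>j,\ \mathcal C^c)+\PP^0(\xi\le j,\ \xi+Z+4\eps>2j)+o(p)\\
&\le p\,[Ce^{-j/2}+o(1)]\,,
\end{align*}
and $\xi'$ has the same law as $\xi$.

Let $\mu$ be a vague limit of $\mu_\lambda$ along a subsequence. The definition of $p$, the bound $Ce^\xi$ on the crossing probability, and the tail bound just proved imply $\int\chi\,d\mu=1$. For a continuous function $g$ of compact support, the same four equations give
\begin{equation*}
\EE^0g(\xi)=\EE^0g(\xi')=\EE^0\big[g(\xi+Z);\,\mathcal C^c\big]+o(p)\,.
\end{equation*}
We divide by $p$ and use \eqref{cross} and the independence of $Z$ from $(y,t_0)$. The bound \eqref{flat} and the exponential tail of $Z$ justify the passage to the limit:
\begin{equation*}
\int g\,d\mu=\int\mu(d\xi)\,[1-\chi(\xi)]\int_0^\infty g(\xi+z)\,e^{-z}\,dz\,.
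\end{equation*}
Hence $\mu$ has a density $\psi$ that satisfies $\psi(\xi)=\int_{-\infty}^\xi e^{s-\xi}[1-\chi(s)]\psi(s)\,ds$. Differentiation gives $\psi'=-\chi\psi$. The only solution with $\int\chi\psi=1$ is
\begin{equation}
\label{psi}
\psi(\xi)=\exp\big[-E_1(e^{-\xi})\big]\,.
\end{equation}
In particular, the limit $\mu$ does not depend on the subsequence.

\subsection{The nearest car}

It remains to average \eqref{Theta}. For bounded $\xi$, Eqs.~\eqref{t0} and \eqref{K} give
\begin{equation*}
\frac{y_*}{Kh}\,\EE^0\big[\min(t_0,xD/v)\,\big|\,y\big]=\EE\min(e^\xi\mathcal E,x)+o(1)=\frac{1-e^{-wx}}{w}+o(1),\qquad w=e^{-\xi}.
\end{equation*}
The left side is bounded for $\xi\ge0$. For $\xi<0$ it is at most $Ce^\xi y_*/(1+y)\le C(1+|\xi|)e^\xi$. We may therefore integrate against $\mu_\lambda$ and pass to the limit \eqref{psi}.

The resulting scale is $pKh/y_*$, which is of order $(h/\ell)^{3/2}$. The error $O(h\ell^5)$ in \eqref{Theta} is of smaller order. So is the contribution of the discarded rare events on which $\tau\le T_*=C\ell h^{3/2}$. Thus
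\begin{equation}
\label{mean}
\EE^0[\Theta_x;\,\tau\le T_*]\sim\frac{pKh}{y_*}\int_0^\infty e^{-E_1(w)}\,\frac{1-e^{-wx}}{w^2}\,dw\,.
\end{equation}
As noted after \eqref{palm}, the intervals with $\tau>T_*$ cover a negligible fraction of the time, so they may be omitted from \eqref{palm}.

For $x=1$ the integrand is the derivative of $-e^{-E_1(w)}/w$. Since $E_1(w)=-\gamma-\ln w+o(1)$ as $w\to0$, the integral equals $e^\gamma$. Equations \eqref{palm}, \eqref{p} and \eqref{mean} now yield
\begin{equation*}
\rho_1\sim\frac{y_*^2}{e^\gamma Kh}\sim e^{-\gamma}\left(\frac{\ell}{4h}\right)^{3/2},
\end{equation*}
which is \eqref{rho}. Taking the ratio of the two identities in \eqref{palm} gives \eqref{law} for $x<1$. The case $x=1$ follows because $\Phi(x)\to1$ as $x\to1$.

Lastly, for $t\le t_0\wedge\sigma$ the intervals $[1,X)$ and $(F,x_*]$ are empty. By \eqref{speed}, their total length is $D-O(\ell^4\rl)$. The remaining time before the next launch is $O(h\ell^5)=o(1/\rho_1)$, so this description holds in the steady state with probability tending to one. By \eqref{Lconc}, so does $V=D+O(\ell\rl)$. This proves the assertion about the two gaps and completes the proof of Theorem~\ref{thm:near}.

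\section{Discussion}

In a busy lot, prudent drivers leave almost all of the best $\sqrt{\lambda\ln\lambda}$ spots unused. The nearest car belongs to a short convoy, and its position remains random on the scale of the whole desert. The best spot is filled only when a new convoy sets out. The exponent $3/2$ in \eqref{rho} reflects two factors, apart from powers of $\ln\ln\lambda$. A convoy needs about $(\ln\lambda)^{1/2}$ bursts of overflow to cross, and the body adjusts its size so that the bursts are about $\ln\lambda$ apart.

Our results conflict with the extrapolations in Ref.~\cite{KR19}, but they give no reason to doubt the data. For $100\le\lambda\le1000$, the local exponent of $\sqrt{\lambda\ln\lambda}$ lies between $0.57$ and $0.61$, which is consistent with the measured vacancy exponent $0.58$. On the other hand, the large parameter behind Theorem~\ref{thm:near} is $\ln\ln\lambda$. At $\lambda=1000$ the right side of \eqref{rho} is about $0.03$, well below the simulated occupancy, so the formula should not be used as an approximation for lots of realistic size.

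Several questions remain. It would be useful to find the corrections to \eqref{rho} in powers of $1/\ln\ln\lambda$. We have also not determined the mean density of cars across the desert. Finally, convoys exist because a prudent driver goes to the far end of a gap, however long it is. One may ask how far ahead drivers must be able to see for convoys to form.

\end{document}
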